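\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb R}
\def\W{\mathcal W}
\def\var{{\rm var}}
\def\diag{{\rm diag}}

\begin{document}

\title{Optimal Graph Recovery in Laplacian and Walk-Summable Gaussian Models
via Pairwise Stepwise Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian graphical models with a Laplacian, or more generally walk-summable,
precision matrix are widely used and often badly conditioned. Whether their graphs
can be learned in polynomial time from the fewest possible observations has been an
open question. We show that they can. With $p$ variables and all nonzero partial
correlations at least $\kappa$ in magnitude, a stepwise regression that may add two
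variables at a time recovers the graph from $O(\kappa^{-2}\log p)$ observations.
This matches the information-theoretic lower bound, and needs no assumption on the
degrees or the condition number. When the maximum degree is $o(1/\kappa)$ and
$p^{o(1)}$, we identify the exact threshold, $(2+\sqrt2)^2\kappa^{-2}\log p$, and
attain it in polynomial time. Both results come from an oracle inequality, which
also gives the rate of best subset selection for sparse regression on any
walk-summable Gaussian design.
\end{abstract}

\section{Introduction}

The need to infer a network from measurements at its nodes is common to many fields.
When neighboring nodes are expected to carry similar values, a standard model is a
Gaussian vector whose precision matrix is the Laplacian of the network. It underlies
much of graph signal processing and semi-supervised learning (see, e.g., Zhu,
Ghahramani and Lafferty, 2003; Egilmez, Pavez and Ortega, 2017). Two successively
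larger classes are the attractive models, in which all partial correlations are
nonnegative (see, e.g., Slawski and Hein, 2015), and the walk-summable models of
Malioutov, Johnson and Willsky (2006), which allow both signs.

Such models can carry dependence over long distances, and so are often badly
conditioned. The Laplacian of a path on $p$ nodes, for example, has condition number
of order $p^2$. The usual guarantees for $\ell_1$ methods require incoherence or
eigenvalue conditions and do not cover this situation. See, e.g., Meinshausen and
B\"uhlmann (2006) and Ravikumar et al.\ (2011). Under the Laplacian constraint a
large $\ell_1$ penalty even produces the complete graph, as shown by Ying, Cardoso
and Palomar (2020), who turn to nonconvex penalties instead. See also
Echave-Sustaeta Rodr\'iguez, Abiad and R\"ottger (2026) for an approach through
spectral sparsification.

To state the problem, suppose that we observe $n$ independent copies of
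$x\sim N(0,\Sigma)$ in $\R^p$, and let $\Theta=\Sigma^{-1}$. Two nodes are adjacent
if their partial correlation
$$
\rho_{jk}=-\Theta_{jk}/\sqrt{\Theta_{jj}\Theta_{kk}}
$$
is nonzero. The model is $\kappa$-nondegenerate if $|\rho_{jk}|\ge\kappa$ on every
edge, where $0<\kappa\le1$. Write $d$ for the maximum degree. Any method needs order
$\kappa^{-2}\log p$ observations to recover the graph (Wang, Wainwright and
Ramchandran, 2010), and order $d\kappa^{-2}\log p$ suffice if time $p^{O(d)}$ is
allowed (Misra, Vuffray and Lokhov, 2020). Anandkumar et al.\ (2012) reach the lower
bound for models that are walk-summable with a fixed margin and have small local
separators. The margin forces the normalized precision matrix to be well
conditioned.

The closest earlier work is by Kelner, Koehler, Meka and Moitra (2020), who gave the
first polynomial time methods for these classes that are free of condition numbers.
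Their sample sizes, the best that we know of, compare with ours as follows, up to
numerical constants.
\begin{center}
\begin{tabular}{lcc}
\hline
Model & Kelner et al.\ (2020) & This paper\\
\hline
Laplacian or attractive & $d\kappa^{-2}\log(1/\kappa)\log p$ & $\kappa^{-2}\log p$\\
Walk-summable & $d\kappa^{-4}\log p$ & $\kappa^{-2}\log p$\\
\hline
\end{tabular}
\end{center}
The degree can be of order $\kappa^{-2}$, so the earlier bounds can grow like
$\kappa^{-4}$ and $\kappa^{-6}$. Kelner et al.\ (2020) also showed that an
exhaustive search attains the order $\kappa^{-2}\log p$ for attractive models. This
left open whether the extra factors are a price of computational efficiency. Our
goal is to show that they are not.

We regress each variable on the others. For a response $y$ and a set $S$ of
predictors, let $R(S)$ be the mean squared residual of the least squares fit, and put
\begin{equation}\label{eq:Q}
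Q(S)=\log R(S)+\lambda|S|.
\end{equation}
With $\lambda$ a multiple of $(\log p)/n$, this is a form of the extended Bayesian
information criterion of Chen and Chen (2008). A \emph{move} deletes one variable, or
adds one or two. We call $S$ \emph{stable} if no move lowers $Q$ by $\lambda/2$ or
more. In particular, every local minimum is stable. Our estimate is a stable set found
by local search. Forward--backward searches have been analyzed under sparse
eigenvalue conditions by Zhang (2011) and Johnson, Jalali and Ravikumar (2012). See
also Das and Kempe (2011) and Yang, Wainwright and Jordan (2016) for related analyses
of greedy and stochastic search.

Two difficulties arise without such conditions. The first is that correlated
predictors can mask one another, so that none looks useful alone. A walk-summable
precision matrix, however, is a sum of terms with two variables each, and this
remains so after conditioning and marginalization. It follows that among any $m$
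omitted predictors, some pair accounts for a fraction $1/m$ of their joint
contribution. The second difficulty is that a union bound over all candidate
neighborhoods costs a factor $d$. We instead charge each candidate only for its
Hamming distance from the truth, and show that the total gain available from moves
grows in proportion to that distance.

Section \ref{sec:pair} develops the properties of walk-summable matrices behind this
argument. Section \ref{sec:risk} gives the oracle inequality and its consequences for
graph recovery, and Section \ref{sec:alg} describes the search. The proofs are
collected in Section \ref{sec:proof}. Throughout, $C,C_1,C_2$ are positive numerical
constants, and $C$ may change from line to line. The constants that we obtain are
large, and we have not tried to optimize them.

\section{Pairwise Selection}\label{sec:pair}

This section explains, at the population level, why adding pairs and deleting single
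variables is enough.

\subsection{Walk-Summable Matrices}

A positive definite matrix $\Omega$ is \emph{walk-summable} if it stays positive
definite when each off-diagonal entry $\Omega_{jk}$ is replaced by $-|\Omega_{jk}|$.
The precision matrix of an attractive model trivially has this property. For a
covariance matrix $\Gamma$ and disjoint sets $J$ and $S$, denote the conditional
covariance by
$$
\Gamma_{J|S}=\Gamma_{JJ}-\Gamma_{JS}\Gamma_{SS}^{-1}\Gamma_{SJ}.
$$
The following facts are known (see Boman et al., 2005; Malioutov et al., 2006; Kelner
et al., 2020). We include the short proof.

\begin{proposition}\label{pr:ws}
Let $\Omega=\Gamma^{-1}$ be walk-summable. Then so is $\Gamma_{J|S}^{-1}$ for all
disjoint $J\ne\emptyset$ and $S$. Moreover $\Omega=\sum_\alpha a_\alpha a_\alpha^\top$,
where $\alpha$ runs over the sets of one or two indices and $a_\alpha$ is supported
on $\alpha$. In particular, $\Omega\preceq2\,\diag(\Omega)$.
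\end{proposition}

Our arguments tolerate a bounded distortion. For $\gamma\ge1$, we write
$\Sigma\in\W(\gamma)$ if
\begin{equation}\label{eq:W}
\Gamma\preceq\Sigma\preceq\gamma\Gamma\quad\mbox{for some $\Gamma$ with a
walk-summable inverse}.
\end{equation}
Thus $\W(1)$ is the walk-summable class. The class $\W(\gamma)$ also contains every
covariance matrix with condition number at most $\gamma$.

\subsection{Additions and Deletions}

Think of the current model as $S=H\cup F$, where $H$ holds the correctly selected
variables and $F$ the false ones. Let $M$ hold the variables that were missed.

\begin{theorem}\label{th:pair}
Let $\Omega=\Gamma^{-1}$ be walk-summable, let $H,F,M$ be disjoint, and put
$S=H\cup F$.
\begin{enumerate}
\item[(a)] There are vectors $a_\alpha\in\R^M$, each with at most two nonzero entries,
such that $\sum_\alpha a_\alpha^\top\Gamma_{M|S}a_\alpha=|M|$ and every $u\in\R^M$ can
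be written as
$$
u=\sum_\alpha c_\alpha a_\alpha\qquad\mbox{with}\qquad
\sum_\alpha c_\alpha^2=u^\top\Gamma_{M|S}u.
$$
\item[(b)] For $j\in F\cup M$, let $\tau_j=\Gamma_{j|(S\cup M)\setminus j}$. Then
$\tau_j\ge1/\Omega_{jj}$, and
$$
\sum_{j\in F\cup M}\tau_jh_j^2\le2\,h^\top\Gamma_{F\cup M|H}\,h
\qquad\mbox{for all }h\in\R^{F\cup M}.
$$
In addition, $\Gamma_{j|S\setminus j}\le2\tau_j$ for all but at most $4|M|$ indices
$j\in F$.
\end{enumerate}
\end{theorem}

By part (a) and the Cauchy--Schwarz inequality, some pair in $M$ explains at least a
fraction $1/|M|$ of the conditional variance of $u^\top x_M$. In the terminology of
Kelner, Koehler, Meka and Rohatgi (2023), the pairs form a dictionary for sparse
vectors. For a Laplacian, the first identity writes a trace as a weighted sum of
squared distances $\var(x_j-x_k)$, and is the theorem of Foster (1949) on effective
resistances. Zhang, Wahba and Yuan (2016) use the unweighted form of this relation
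between traces and distances in kernel estimation. Part (b) says that, with at most
$4|M|$ exceptions, the costs of deleting the false variables one at a time add up to
a constant multiple of the current error.

Three variables suffice to see why pairs matter. For $\kappa\le1/4$, let
$$
\Theta=\begin{pmatrix}1&-\kappa&\kappa\\-\kappa&1&-1+4\kappa^2\\
\kappa&-1+4\kappa^2&1\end{pmatrix}.
$$
This model is walk-summable and $\kappa$-nondegenerate. The variable
$(x_2+x_3)/\sqrt2$ has variance $1/(4\kappa^2)$ and is independent of
$(x_1,x_2-x_3)$. The variable $(x_2-x_3)/\sqrt2$ has variance $1/(2-6\kappa^2)$, and
its squared correlation with $x_1$ is $\kappa^2/(1-2\kappa^2)$. Hence $x_2$ and $x_3$
together explain a fraction at least $\kappa^2$ of the variance of $x_1$, whereas
either one alone explains at most $3\kappa^4$.

\section{Statistical Guarantees}\label{sec:risk}

We first bound the error of stable sets in a single regression, and then apply the
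bound at every node of the graph.

\subsection{Estimation Error for Regression}

Consider $n$ independent observations from
$$
y=w^\top x+\varepsilon,\qquad x\sim N(0,\Sigma),\qquad\varepsilon\sim N(0,\sigma^2),
$$
where $\varepsilon$ is independent of $x$, $\sigma>0$ and $p\ge2$. Write
$\|a\|_\Sigma^2=a^\top\Sigma a$, and let $\widehat w_S$ be the least squares estimate
supported on $S$. Set
$$
C_0=10^6,\qquad K=3300\gamma/\lambda.
$$
We compare $\widehat w_S$ with a fixed sparse approximation $v$ of $w$.

\begin{theorem}\label{th:oracle}
Let $\Sigma\in\W(\gamma)$ and $0<\delta\le1/2$. Fix $v\in\R^p$ with support $N$ of
size $s$ such that $B:=\|v-w\|_\Sigma^2/\sigma^2\le1$. Suppose that
\begin{equation}\label{eq:lambda}
\frac{C_0\gamma\log(p/\delta)}{n}\le\lambda\le\frac1{320\gamma(s+1)},
\end{equation}
and let $s_0$ be the number of $k\in N$ with
$v_k^2\le C_1\gamma^2\lambda\sigma^2\Theta_{kk}$. Then, with probability at least
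$1-\delta$, every stable set $S$ with $|S|\le K$ satisfies
$$
|S\triangle N|\le C\left(\gamma^2s_0+\gamma B/\lambda\right)
$$
and
$$
\|\widehat w_S-w\|_\Sigma^2\le
C\sigma^2\left(B+\gamma\lambda s_0+\frac{s+\log(1/\delta)}n\right).
$$
\end{theorem}

The search in Section \ref{sec:alg} finds such a set. Suppose, in particular, that the
design is walk-summable and $w$ has $s\ge1$ nonzero entries. Taking $v=w$ and the
smallest permitted $\lambda$ gives
$$
\|\widehat w_S-w\|_\Sigma^2\le\frac{C\sigma^2s\log(p/\delta)}n
\qquad\mbox{as soon as}\qquad n\ge Cs\log(p/\delta).
$$
This is the rate of best subset selection. For $s\le\sqrt p$, say, it cannot be
improved even when $\Sigma=I$ (see, e.g., Verzelen, 2012). The regression bound of
Kelner et al.\ (2020) requires $(x,y)$ to be jointly walk-summable and decays like
$n^{-1/2}$. That of Kelner, Koehler, Meka and Rohatgi (2021) requires the graph of
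$x$ to have small treewidth. Here both the sparse coefficient vector and the graph of
$x$ are arbitrary.

\subsection{Graph Recovery}

Return now to the graphical model, with $p\ge3$. At node $i$ we take $x_i$ as the
response and the remaining coordinates as predictors.

\begin{theorem}\label{th:graph}
Let the model be $\kappa$-nondegenerate with $\Sigma\in\W(\gamma)$. Let
$0<\delta\le1/2$ and $\lambda=C_0\gamma\log(p^2/\delta)/n$. If
$$
n\ge C\gamma^3\kappa^{-2}\log(p/\delta),
$$
then the following holds with probability at least $1-\delta$. At every node, the true
neighborhood is the only stable set with at most $K$ elements, and Algorithm
\ref{alg:step} finds all the neighborhoods in $O(np^3)$ arithmetic operations.
\end{theorem}

For walk-summable models $\gamma=1$, and the method uses no knowledge of $\kappa$ or
$d$.

A Laplacian model has $x\sim N(0,L^+)$, where $L$ is the Laplacian of a connected
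graph with positive edge weights and $L^+$ is its pseudoinverse. We define
$\rho_{jk}$ with $L$ in place of $\Theta$. The singularity of $L$ is removed by
passing to the contrasts $x_j-x_o$, $j\ne o$, for a root $o$.

\begin{corollary}\label{co:lap}
For $p\ge4$, the graph of a $\kappa$-nondegenerate Laplacian model can be recovered
with probability at least $1-\delta$, in $O(np^3)$ arithmetic operations, whenever
$n\ge C\kappa^{-2}\log(p/\delta)$.
\end{corollary}

The usual argument by Fano's inequality, as in Wang et al.\ (2010), shows that this
order is optimal in each of the three classes.

\begin{proposition}\label{pr:fano}
Let $\kappa\le1/3$ and $p\ge4$. Every estimator of the graph errs with probability at
least
$$
1-\frac{9n\kappa^2+\log2}{\log(p-2)}
$$
on some $\kappa$-nondegenerate Laplacian model of maximum degree at most three. The
same holds for attractive, and hence for walk-summable, models.
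\end{proposition}

\subsection{The Exact Threshold}

When $d$ is small compared with $1/\kappa$, a second stage attains the optimal
constant. Following Ren et al.\ (2015), who assume bounded eigenvalues, we estimate
$\rho_{ij}$ by regressing both $x_i$ and $x_j$ on the other variables.

Fix $\eta\in(0,1)$ and split the sample into parts of sizes
$n_1=\lfloor\eta n\rfloor$ and $n_2=n-n_1$. For each pair $i\ne j$, run Algorithm
\ref{alg:step} on the first part with $\lambda=4C_0(\log p)/n_1$, once with response
$x_i$ and once with response $x_j$. Both runs use the other $p-2$ variables as
predictors. Let $S_{ij}$ be the union of the two outputs. On the second part, compute
the sample partial correlation $r_{ij}$ of $x_i$ and $x_j$ given $x_{S_{ij}}$, without
centering. Declare an edge if
\begin{equation}\label{eq:test}
\frac{\sqrt{n_2}\,|r_{ij}|}{(1-r_{ij}^2)^{1/2}}>(2+\eta)\sqrt{\log p}.
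\end{equation}

\begin{theorem}\label{th:sharp}
Let $p\to\infty$ with $d\ge1$, $d\kappa\to0$ and $\log d=o(\log p)$. Consider the
$\kappa$-nondegenerate walk-summable models of maximum degree at most $d$. Fix
$\zeta\in(0,1)$, and put
$$
n^*=(2+\sqrt2)^2\kappa^{-2}\log p.
$$
\begin{enumerate}
\item[(a)] Suppose that $n\ge(1+\zeta)n^*$ and that $\eta$ is small enough in terms of
$\zeta$. Then, with probability tending to one uniformly over the class, the rule
(\ref{eq:test}) recovers the graph in $O(np^4)$ arithmetic operations.
\item[(b)] If $n\le(1-\zeta)n^*$, then the worst-case error probability of every
estimator tends to one, even over the attractive models of maximum degree one.
\end{enumerate}
\end{theorem}

The constant is the one for locating about $p$ signals among about $p^2$ independent
normal means (see, e.g., Butucea et al., 2018). In this regime, therefore, neither
ill conditioning nor the restriction to polynomial time has any first-order cost. For
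larger degrees, and within the Laplacian class, our results determine the optimal
sample size only up to a numerical factor.

\section{Computation}\label{sec:alg}

Minimizing (\ref{eq:Q}) directly would require a search over all subsets. Theorem
\ref{th:oracle} asks only for a stable set of moderate size, which Algorithm
\ref{alg:step} supplies. Deletions take priority, and this keeps the set small. The
choice among admissible moves is otherwise arbitrary.

\begin{algorithm}[htbp]
\caption{Pairwise stepwise selection.}\label{alg:step}
\KwData{Observations of $(x,y)$ and a penalty $\lambda$.}
\KwResult{A stable set $S$.}
$S\leftarrow\{j\}$, where $j$ minimizes $R(\{j\})$\;
\While{$S$ is not stable}{
\eIf{deleting some variable lowers $Q$ by at least $\lambda/2$}
{delete such a variable\;}
{add one or two variables that lower $Q$ by at least $\lambda/2$\;}}
\KwRet{$S$}\;
\end{algorithm}

The Gram matrix of $(x,y)$ is formed once, in $O(np^2)$ operations, and is kept swept
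on the current set (see, e.g., Goodnight, 1979). The effect of any move can be read
off the swept matrix in $O(1)$ operations, and the update after a move takes
$O(p^2)$. Each iteration thus costs $O(p^2)$.

\begin{proposition}\label{pr:alg}
On the event of Theorem \ref{th:oracle}, Algorithm \ref{alg:step} visits only sets of
size at most $K$, and the number of its moves is at most
$$
2+\frac2\lambda\log\frac{4\min_j\var(y\mid x_j)}{\sigma^2}.
$$
If the covariance matrix of $(x,y)$ is itself in $\W(\gamma)$, then this bound is at
most $n$.
\end{proposition}

In the graphical model, then, the operation count is also free of the condition
number, and each run may be cut off after $n$ moves.

\section{Proofs}\label{sec:proof}

\begin{proof}[Proof of Proposition \ref{pr:ws}]
Let $\bar\Omega$ have the diagonal of $\Omega$ and off-diagonal entries
$-|\Omega_{jk}|$. A positive definite matrix with nonpositive off-diagonal entries has
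an entrywise nonnegative inverse. Hence $z=\bar\Omega^{-1}\mathbf 1$ is positive, and
$\diag(z)\Omega\,\diag(z)$ is strictly diagonally dominant. Conversely, a positive
definite matrix that admits such a scaling is walk-summable, by Gershgorin's theorem.
All the claims are invariant under diagonal scaling, so we may assume that
$$
g_j:=\Omega_{jj}-\sum_{k\ne j}|\Omega_{jk}|>0\qquad\mbox{for all }j.
$$

Conditioning on a variable deletes its row and column from $\Omega$, which preserves
strict dominance. Marginalizing out variable $l$ gives
$\Omega'_{jk}=\Omega_{jk}-\Omega_{jl}\Omega_{lk}/\Omega_{ll}$, and
$$
\Omega'_{jj}-\sum_{k\ne j,l}|\Omega'_{jk}|
\ge\Omega_{jj}-\sum_{k\ne j,l}|\Omega_{jk}|
-|\Omega_{jl}|\sum_{k\ne l}\frac{|\Omega_{lk}|}{\Omega_{ll}}\ge g_j.
$$
This proves the first claim. For the second, take $a_{\{j\}}=\sqrt{g_j}\,e_j$ and,
for $j<k$,
$$
a_{\{j,k\}}=|\Omega_{jk}|^{1/2}\left(e_j+{\rm sign}(\Omega_{jk})e_k\right).
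$$
The last claim follows because $aa^\top\preceq2\,\diag(aa^\top)$ whenever $a$ has at
most two nonzero entries.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pair}]
(a) By Proposition \ref{pr:ws},
$\Gamma_{M|S}^{-1}=\sum_\alpha a_\alpha a_\alpha^\top$ for vectors with at most two
nonzero entries. Multiplying by $\Gamma_{M|S}$ and taking the trace gives the first
identity. The coefficients $c_\alpha=a_\alpha^\top\Gamma_{M|S}u$ give the other two.

(b) Conditioning on more variables lowers the variance, so $\tau_j\ge1/\Omega_{jj}$.
Let $\Psi=\Gamma_{F\cup M|H}^{-1}$, so that $\Psi_{jj}=1/\tau_j$. Proposition
\ref{pr:ws} gives $\Psi\preceq2\,\diag(\Psi)$, and inverting this yields the displayed
inequality.

Next, put $E=\Psi_{FM}\Psi_{MM}^{-1}\Psi_{MF}$, with $E=0$ if $M$ is empty. Then
$\Gamma_{F|H}^{-1}=\Psi_{FF}-E$, so that
$$
\Gamma_{j|S\setminus j}=\frac{\tau_j}{1-\tau_jE_{jj}},\qquad j\in F.
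$$
Let $D=\diag(\tau_j:j\in F)$. The matrix $D^{1/2}ED^{1/2}$ has rank at most $|M|$, and
$$
0\preceq D^{1/2}ED^{1/2}\preceq D^{1/2}\Psi_{FF}D^{1/2}\preceq2I.
$$
Its trace $\sum_j\tau_jE_{jj}$ is therefore at most $2|M|$, and at most $4|M|$ of the
terms exceed $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
By scaling, assume that $\sigma=1$. Let $\Gamma$ be as in (\ref{eq:W}) and
$\Omega=\Gamma^{-1}$. Put $\ell=\log(p/\delta)\ge1$ and $b=(w-v)^\top x$, so that
$\var(b)=B$ and
$$
y=v^\top x+\xi,\qquad\xi=b+\varepsilon.
$$
Let $X$ be the $n\times p$ design matrix and $P_J$ the projection onto the span of its
columns in $J$. Inside norms, inner products and projections, a random variable
stands for the vector of its $n$ observations. Norms and inner products on $\R^n$ are
normalized, so that $\|g\|_n^2=n^{-1}\sum_ig_i^2$.

For a set $S$, write
$$
H=S\cap N,\qquad F=S\setminus N,\qquad M=N\setminus S,\qquad t=|F|+|M|,
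$$
and
$$
u=(I-P_S)Xv=(I-P_S)X_Mv_M,\qquad U=\|u\|_n^2,\qquad
\nu=\|(P_{S\cup N}-P_H)\xi\|_n.
$$

\medskip\noindent\emph{Step 1: the good event.}
Let $m=\lfloor K\rfloor+s$. By (\ref{eq:lambda}),
$$
m\le3301\gamma/\lambda\le3301n/(C_0\ell)\qquad\mbox{and}\qquad n\ge320C_0\ell.
$$
We claim that each of the following fails with probability at most $\delta/3$.
\begin{enumerate}
\item[(E1)] Every linear combination $g$ of $b$, $\varepsilon$ and at most $m$
coordinates of $x$ satisfies $\frac12\var(g)\le\|g\|_n^2\le2\var(g)$.
\item[(E2)] Every set $S$ satisfies
$\|(P_{S\cup N}-P_H)\varepsilon\|_n^2\le8t\ell/n$.
\item[(E3)] $\|P_N\varepsilon\|_n^2\le(2s+3\log(3/\delta))/n$.
\end{enumerate}
For (E1), fix $\min(m,p)$ coordinates. Together with $b$ and $\varepsilon$ they span a
Gaussian space of dimension at most $m+2\le n/64$. The observations of an orthonormal
basis of this space form a standard Gaussian matrix. Its singular values lie in
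$[3\sqrt n/4,5\sqrt n/4]$ except with probability $2e^{-n/128}$ (Davidson and Szarek,
2001). There are at most $p^m\le e^{n/256}$ choices of coordinates, and
$2e^{-n/256}\le\delta/3$.

For the other two we use ${\rm P}(\chi^2_t>2t+3z)\le e^{-z}$ (Laurent and Massart,
2000), conditionally on $X$. This gives (E3) at once. The projection in (E2) has rank
at most $t$, and at most $p^t$ sets lie at Hamming distance $t$ from $N$. Taking
$z=2t\ell$ bounds the probability of failure by
$\sum_{t\ge1}(\delta^2/p)^t\le\delta/3$.

From now on, assume (E1)--(E3) and let $|S|\le K$, so that $|S\cup N|\le m$. A squared
residual norm and a conditional variance are both minima over regression
coefficients. Hence (E1) and (\ref{eq:W}) give, for disjoint $J,J'\subset S\cup N$ and
$a\in\R^J$,
\begin{equation}\label{eq:transfer}
\tfrac12\,a^\top\Gamma_{J|J'}a\le\|(I-P_{J'})X_Ja\|_n^2
\le2\gamma\,a^\top\Gamma_{J|J'}a.
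\end{equation}
Also by (E1), $R(S)\ge1/2$ and $\|\xi\|_n^2\le4$. The residual is
$$
r=(I-P_S)y=u+(I-P_S)\xi,
$$
so $R(S)\le2U+8$ and $U\le2R(S)+8$. Thus
\begin{equation}\label{eq:R}
(1+U)/20\le R(S)\le8(1+U).
\end{equation}
Finally, by (E1), (E2) and $t\le m$,
\begin{equation}\label{eq:nu}
\nu^2\le2\|b\|_n^2+\frac{16t\ell}n\le4B+\frac{16t\lambda}{C_0\gamma}\le5.
\end{equation}

\medskip\noindent\emph{Step 2: additions.}
Suppose that no addition lowers $Q$ by $\lambda/2$ or more. For $T\subset M$ with
$|T|\le2$ we then have $R(S\cup T)\ge e^{-5\lambda/2}R(S)$. By (\ref{eq:R}),
$$
\|(P_{S\cup T}-P_S)r\|_n^2=R(S)-R(S\cup T)\le G:=20\lambda(1+U).
$$
Write $v_M=\sum_\alpha c_\alpha a_\alpha$ as in Theorem \ref{th:pair}(a), and set
$z_\alpha=(I-P_S)X_Ma_\alpha$. Then $u=\sum_\alpha c_\alpha z_\alpha$, and
(\ref{eq:transfer}) gives
$$
\sum_\alpha c_\alpha^2\le2U,\qquad\sum_\alpha\|z_\alpha\|_n^2\le2\gamma|M|.
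$$
Each $z_\alpha$ lies in the range of $P_{S\cup T}-P_S$ for one such $T$. Therefore
$$
\langle r,u\rangle_n\le\sqrt G\sum_\alpha|c_\alpha|\,\|z_\alpha\|_n
\le2\sqrt{\gamma|M|GU}.
$$
On the other hand, $u$ lies in the range of $P_{S\cup N}-P_S$, and hence in that of
$P_{S\cup N}-P_H$. So
$$
\langle r,u\rangle_n=U+\langle\xi,u\rangle_n\ge U-\nu\sqrt U.
$$
Together these give
$$
U\le2\nu^2+8\gamma|M|G=2\nu^2+160\gamma\lambda|M|(1+U).
$$
Since $160\gamma\lambda|M|\le1/2$ by (\ref{eq:lambda}), we conclude that
\begin{equation}\label{eq:forward}
U\le4\nu^2+320\gamma\lambda|M|.
\end{equation}

\medskip\noindent\emph{Step 3: deletions.}
Let $h=\widehat w_S-v$. Then $Xh=P_S\xi-u$, and
$$
(I-P_H)X_{F\cup M}h_{F\cup M}=(I-P_H)Xh=(P_S-P_H)\xi-u.
$$
The two terms on the right are orthogonal, so the squared norm is at most $U+\nu^2$.
By (\ref{eq:transfer}) and Theorem \ref{th:pair}(b),
\begin{equation}\label{eq:coef}
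\sum_{j\in F\cup M}\tau_jh_j^2\le4(U+\nu^2).
\end{equation}
For $j\in F$, the entry $h_j$ is the fitted coefficient of $x_j$. By
(\ref{eq:transfer}) and Theorem \ref{th:pair}(b) again, all but at most $4|M|$ of
these indices satisfy
$$
R(S\setminus j)-R(S)=h_j^2\,\|(I-P_{S\setminus j})X_j\|_n^2\le4\gamma\tau_jh_j^2.
$$
Suppose now that no deletion lowers $Q$ by $\lambda/2$ or more. Then the left side is
at least $\lambda R(S)/2\ge\lambda(1+U)/40$. Summing over these indices and using
(\ref{eq:coef}), we obtain
\begin{equation}\label{eq:backward}
|F|\le4|M|+\frac{640\gamma}\lambda\cdot\frac{U+\nu^2}{1+U}.
\end{equation}
This step has not used the hypothesis of Step 2. Since $\nu^2\le5$, every set of size
at most $K$ with no admissible deletion therefore satisfies
\begin{equation}\label{eq:size}
|S|=s-|M|+|F|\le4s+3200\gamma/\lambda\le K-2.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
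Let $S$ be stable. Combining (\ref{eq:backward}), (\ref{eq:forward}) and
(\ref{eq:nu}) gives
$$
t\le5|M|+\frac{640\gamma}\lambda\left(5\nu^2+320\gamma\lambda|M|\right)
\le C\left(\gamma^2|M|+\frac{\gamma B}\lambda\right)+\frac{51200}{C_0}\,t.
$$
The last coefficient is less than $1/2$, so that term can be absorbed on the left.
Substituting the result into (\ref{eq:nu}) and (\ref{eq:forward}), we find
\begin{equation}\label{eq:main}
t\le C\left(\gamma^2|M|+\gamma B/\lambda\right),\qquad
U+\nu^2\le C_2\left(B+\gamma\lambda|M|\right).
\end{equation}
For $k\in M$ we have $h_k=-v_k$ and
$\tau_k\ge1/\Omega_{kk}\ge1/(\gamma\Theta_{kk})$. Thus (\ref{eq:coef}) implies
$$
\sum_{k\in M}\frac{v_k^2}{\Theta_{kk}}\le4C_2\gamma\left(B+\gamma\lambda|M|\right).
$$
Take $C_1=8C_2$. At least $|M|-s_0$ terms on the left exceed $8C_2\gamma^2\lambda$,
and so
$$
|M|\le2s_0+B/(\gamma\lambda).
$$
With (\ref{eq:main}), this proves the bound on $t=|S\triangle N|$ and shows that
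$U+\nu^2\le C(B+\gamma\lambda s_0)$.

Lastly, $(\widehat w_S-w)^\top x=h^\top x-b$, so (E1) gives
$$
\|\widehat w_S-w\|_\Sigma^2\le2\|Xh-b\|_n^2\le4\|Xh\|_n^2+8B.
$$
Since $H\subset N$,
$$
\|Xh\|_n^2=U+\|P_S\xi\|_n^2\le U+\nu^2+\|P_N\xi\|_n^2
\le U+\nu^2+4B+2\|P_N\varepsilon\|_n^2.
$$
The second bound of the theorem now follows from (E3).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:alg}]
Work on (E1)--(E3). Variables are added only when no deletion is admissible, so by
(\ref{eq:size}) and induction the size never exceeds $K$. By (E1),
$Q\ge\log(\sigma^2/2)$ on all such sets, while the initial value of $Q$ is at most
$\log(2\min_j\var(y\mid x_j))+\lambda$. Each move lowers $Q$ by at least $\lambda/2$,
which gives the stated bound.

Now let the covariance matrix of $(x,y)$ lie between $\Gamma$ and $\gamma\Gamma$, with
$\Omega=\Gamma^{-1}$ walk-summable, and give $y$ the index $0$. Then
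$\Omega_{00}\ge1/\sigma^2$. At most $p+1$ of the vectors in Proposition \ref{pr:ws}
involve this index, so one of them, $a$, has $a_0^2\ge\Omega_{00}/(p+1)$. Because
$aa^\top\preceq\Omega$, we have $a^\top\Gamma a\le1$. The vector $a$ involves at most
one predictor, and hence
$$
\min_j\var(y\mid x_j)\le\gamma/a_0^2\le\gamma(p+1)\sigma^2.
$$
Finally, $2+(2/\lambda)\log(4\gamma(p+1))\le n$ by (\ref{eq:lambda}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:graph}]
We first bound the degrees. With $\Omega=\Gamma^{-1}$ and $\Gamma$ as in (\ref{eq:W}),
$$
\Theta\preceq\Omega\preceq2\,\diag(\Omega)\preceq2\gamma\,\diag(\Theta).
$$
Let $A$ be $\Theta$ rescaled to have unit diagonal. Then $0\preceq A\preceq2\gamma I$,
so
$$
1+\sum_{k\ne i}\rho_{ik}^2=(A^2)_{ii}\le2\gamma.
$$
The degree $s$ of node $i$ therefore satisfies $s+1\le2\gamma/\kappa^2$.

The regression of $x_i$ on the other coordinates has $w_k=-\Theta_{ik}/\Theta_{ii}$
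and $\sigma^2=1/\Theta_{ii}$. The covariance matrix of the predictors is in
$\W(\gamma)$ by Proposition \ref{pr:ws}. Its inverse $\Theta'$ has
$\Theta'_{kk}\le\Theta_{kk}$, so every neighbor $k$ satisfies
$$
w_k^2/(\sigma^2\Theta'_{kk})\ge\rho_{ik}^2\ge\kappa^2.
$$
Apply Theorem \ref{th:oracle} with $v=w$, and with $\delta/p$ in place of $\delta$.
If the constant in the sample size is large enough, then
$\gamma^2\lambda<\kappa^2/\max(C_1,640)$. Hence (\ref{eq:lambda}) holds and
$s_0=B=0$. Every stable set of size at most $K$ thus equals the true neighborhood. By
Proposition \ref{pr:alg}, the algorithm reaches such a set within $n$ moves. A union
bound over the nodes completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:lap}]
On the hyperplane orthogonal to $\mathbf 1$, the density of $x$ is proportional to
$\exp(-x^\top Lx/2)$. The quadratic form is unchanged when $x_o\mathbf 1$ is
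subtracted from $x$. So $(x_j-x_o)_{j\ne o}$ is Gaussian, and its precision matrix is
$L$ with row and column $o$ removed. This model is attractive and
$\kappa$-nondegenerate, and Theorem \ref{th:graph} recovers all edges that avoid $o$.
Use the roots $o=1,2,3$, each with failure probability $\delta/3$. Every pair of nodes
avoids one of them.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:fano}]
Let ${\rm P}_0$ be the Laplacian model of the path $1,\ldots,p$ with unit weights. For
$1\le j\le p-2$, obtain ${\rm P}_j$ by adding the edge $\{j,j+2\}$ with weight
$3\kappa$. All diagonal entries are at most $3$, so these models are
$\kappa$-nondegenerate. Under ${\rm P}_0$ we have $\var(x_j-x_{j+2})=2$. The
perturbation has rank one, and so
$$
{\rm KL}({\rm P}_j\,\|\,{\rm P}_0)
=\frac12\left(\log(1+6\kappa)-\frac{6\kappa}{1+6\kappa}\right)\le9\kappa^2.
$$
Fano's inequality gives the claim. For attractive models, add $e_1e_1^\top$ to each
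Laplacian. The matrices become positive definite, and the same calculations apply.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
(a) Choose $\eta$ so that
$$
\sqrt{(1+\zeta)(1-\eta)}\,(2+\sqrt2)\ge2+\sqrt2+2\eta.
$$
Because $\sqrt{(\log p)/n}\le\kappa$ and $d\kappa\to0$,
\begin{equation}\label{eq:bias}
\lambda d=o\left(\sqrt{(\log p)/n}\right),\qquad d=o(n),\qquad\log p=o(n).
\end{equation}
The regressions of $x_i$ and of $x_j$ on the other $p-2$ variables involve only
neighbors of $i$ or $j$, and so have at most $2d$ nonzero coefficients. Their errors
have correlation $\rho_{ij}$. Denote the error variances by $\sigma_i^2$ and
$\sigma_j^2$.

Apply Theorem \ref{th:oracle} and Proposition \ref{pr:alg} to all these regressions,
with $v=w$, $s_0\le s\le2d$ and $\delta=p^{-3}$. With probability at least $1-1/p$,
every run ends within $n$ moves, which gives the operation count, and for every pair
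$$
|S_{ij}|\le Cd,\qquad\var(x_k\mid x_{S_{ij}})\le(1+C\lambda d)\sigma_k^2
\quad(k=i,j).
$$
Condition on a first subsample for which this holds. The covariance matrix of
$(x_i,x_j)$ given $x_{S_{ij}}$ exceeds that of the two errors by a positive
semidefinite matrix with diagonal entries at most $C\lambda d\sigma_i^2$ and
$C\lambda d\sigma_j^2$. Its correlation coefficient $\rho'_{ij}$ therefore satisfies
\begin{equation}\label{eq:rho}
|\rho'_{ij}-\rho_{ij}|\le2C\lambda d.
\end{equation}

On the second subsample, projecting out the columns in $S_{ij}$ leaves
$q=n_2-|S_{ij}|$ independent bivariate normal observations with correlation
$\rho'_{ij}$. Splitting one residual vector into its components along and orthogonal
to the other gives
$$
\frac{r_{ij}}{(1-r_{ij}^2)^{1/2}}=\frac{\theta_{ij}V_{ij}+Z_{ij}}{V'_{ij}},\qquad
\theta_{ij}=\frac{\rho'_{ij}}{(1-\rho_{ij}'^{\,2})^{1/2}},
$$
where $Z_{ij}\sim N(0,1)$, $V_{ij}\sim\chi_q$ and $V'_{ij}\sim\chi_{q-1}$. By
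(\ref{eq:bias}) and union bounds, the following hold with probability tending to one.
All $V_{ij}$ and $V'_{ij}$ equal $(1+o(1))\sqrt{n_2}$, uniformly over pairs. All pairs
have $|Z_{ij}|\le2\sqrt{\log p}$. All edges have
$$
|Z_{ij}|\le\sqrt{2\log(pd)}=(\sqrt2+o(1))\sqrt{\log p}.
$$
By (\ref{eq:bias}) and (\ref{eq:rho}), the statistic in (\ref{eq:test}) is then at
most $(2+o(1))\sqrt{\log p}$ on every non-edge. On every edge it is at least
$$
(1-o(1))\kappa\sqrt{n_2}-(\sqrt2+o(1))\sqrt{\log p}\ge(2+2\eta-o(1))\sqrt{\log p}.
$$
This proves (a).

(b) An estimator may discard observations, so assume that
$n=\lfloor(1-\zeta)n^*\rfloor$. Then $\log p=o(n)$, and
$\kappa\sqrt n=(\mu+o(1))\sqrt{\log p}$ for a constant $\mu<2+\sqrt2$.

Draw the graph uniformly from the matchings with $\lfloor p/4\rfloor$ edges. Let all
variables have unit variance, let matched pairs have correlation $\kappa$, and let
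different components be independent. These models are attractive and
$\kappa$-nondegenerate. In terms of the columns $X_j$ and the ordinary Euclidean
norm, the log-likelihood of a matching is a term common to all matchings plus
$\kappa/(1-\kappa^2)$ times the sum, over its edges, of
$$
\Lambda_{jk}=X_j^\top X_k-\frac\kappa2\left(\|X_j\|^2+\|X_k\|^2\right).
$$
The Bayes rule maximizes this sum. It fails whenever some true edge has a smaller
$\Lambda_{jk}$ than some pair of unmatched nodes, because exchanging the two increases
the likelihood. We show that this happens with probability tending to one.

With such probability, $\|X_j\|^2=n+O(\sqrt{n\log p})$ for all $j$. Since
$\kappa\to0$, it follows that
$$
\Lambda_{jk}=X_j^\top X_k-\kappa n+o(\sqrt{n\log p})
$$
uniformly over pairs. On the true edges,
$$
X_j^\top X_k=\kappa\|X_j\|^2+\sqrt{1-\kappa^2}\,\|X_j\|Z_{jk},
$$
where the $Z_{jk}$ are independent standard normal variables. The smallest of these
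inner products is therefore $(\mu-\sqrt2+o_P(1))\sqrt{n\log p}$.

Fix $a>0$ with $\mu-\sqrt2<a<2$. The cosine of the angle between two unmatched columns
has density $c_n(1-z^2)^{(n-3)/2}$, with $c_n$ of order $\sqrt n$. Integrating over an
interval of length $n^{-1/2}$ shows that the cosine exceeds $a\sqrt{(\log p)/n}$ with
probability at least $p^{-a^2/2-o(1)}$. There are order $p^2$ such cosines, so the
expected number of exceedances tends to infinity. By rotation invariance the cosines
are pairwise independent. Chebyshev's inequality now shows that, with probability
tending to one, some unmatched pair has
$$
X_j^\top X_k\ge(a-o(1))\sqrt{n\log p}.
$$
As $a>\mu-\sqrt2$, the Bayes error probability tends to one, and so does the
worst-case error probability of every estimator.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anandkumar, A., Tan, V., Huang, F. and Willsky, A. (2012). High-dimensional
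Gaussian graphical model selection: walk summability and local separation criterion.
\emph{J. Mach. Learn. Res.} 13.
\item Boman, E., Chen, D., Parekh, O. and Toledo, S. (2005). On factor width and
symmetric H-matrices. \emph{Linear Algebra Appl.} 405.
\item Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable
selection with Hamming loss. \emph{Ann. Statist.} 46.
\item Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model
selection with large model spaces. \emph{Biometrika} 95.
\item Das, A. and Kempe, D. (2011). Submodular meets spectral. \emph{ICML}.
\item Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and
Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, Vol. I.
\item Echave-Sustaeta Rodr\'iguez, I., Abiad, A. and R\"ottger, F. (2026). Spectral
sparsification of Laplacian-constrained Gaussian and H\"usler--Reiss graphical models.
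arXiv:2606.16681.
\item Egilmez, H., Pavez, E. and Ortega, A. (2017). Graph learning from data under
Laplacian and structural constraints. \emph{IEEE J. Sel. Top. Signal Process.} 11.
\item Foster, R. M. (1949). The average impedance of an electrical network.
\emph{Reissner Anniversary Volume}.
\item Goodnight, J. (1979). A tutorial on the SWEEP operator. \emph{Amer. Statist.} 33.
\item Johnson, C., Jalali, A. and Ravikumar, P. (2012). High-dimensional sparse inverse
covariance estimation using greedy methods. \emph{AISTATS}.
\item Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular
Gaussian graphical models without condition number bounds. \emph{NeurIPS}.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of
preconditioning in sparse linear regression. \emph{FOCS}.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for
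sparse linear regression. \emph{NeurIPS}.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional
by model selection. \emph{Ann. Statist.} 28.
\item Malioutov, D., Johnson, J. and Willsky, A. (2006). Walk-sums and belief
propagation in Gaussian graphical models. \emph{J. Mach. Learn. Res.} 7.
\item Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable
selection with the Lasso. \emph{Ann. Statist.} 34.
\item Misra, S., Vuffray, M. and Lokhov, A. (2020). Information theoretic optimal
learning of Gaussian graphical models. \emph{COLT}.
\item Ravikumar, P., Wainwright, M., Raskutti, G. and Yu, B. (2011). High-dimensional
covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence.
\emph{Electron. J. Stat.} 5.
\item Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and
optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43.
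\item Slawski, M. and Hein, M. (2015). Estimation of positive definite M-matrices and
structure learning for attractive Gaussian Markov random fields. \emph{Linear Algebra
Appl.} 473.
\item Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional
phenomenons. \emph{Electron. J. Stat.} 6.
\item Wang, W., Wainwright, M. and Ramchandran, K. (2010). Information-theoretic bounds
on model selection for Gaussian Markov random fields. \emph{ISIT}.
\item Yang, Y., Wainwright, M. and Jordan, M. (2016). On the computational complexity
of high-dimensional Bayesian variable selection. \emph{Ann. Statist.} 44.
\item Ying, J., Cardoso, J. and Palomar, D. (2020). Does the $\ell_1$-norm learn a
sparse graph under Laplacian constrained graphical models? arXiv:2006.14925.
\item Zhang, L., Wahba, G. and Yuan, M. (2016). Distance shrinkage and Euclidean
embedding via regularized kernel estimation. \emph{J. R. Stat. Soc. B} 78.
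\item Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse
representations. \emph{IEEE Trans. Inform. Theory} 57.\item Zhu, X., Ghahramani, Z. and Lafferty, J. (2003). Semi-supervised learning using
Gaussian fields and harmonic functions. \emph{ICML}.
\end{list}

\end{document}
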